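# Frequent sets with a small border need not determine disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mannila and Toivonen proposed to answer boolean queries from the frequent sets of a 0/1 table. For threshold σ and a negative border of K sets, they bounded the error of truncated inclusion-exclusion for a disjunction by max{2^(K−2), K}·σ. We ask how far any estimator can improve on this, given the exact frequencies of all frequent sets and all border sets.

For every sufficiently small σ we construct two tables in which this information is identical and the border consists of at most log⁷⁰(1/σ) pairs of columns. The disjunction of the columns is almost never true in one table and almost always true in the other. Hence, for large K, the threshold 2^(−K^(1/70)) allows essentially no better worst-case guarantee than answering 1/2.

We also show that a general error bound of the form C(K)σ^c, for any fixed c > 0, requires C(K) to be exponential in K. For tables with n columns in which all but a fraction σ^(1/200) of the rows have at most d ones, and n is at least a fixed power of d, the threshold needed for a fixed accuracy is n^(−Θ(√d)). The results are asymptotic, and their constants are large.

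## Introduction

A search for association rules leaves behind the frequencies of all frequent sets. It also leaves those of the minimal infrequent sets, which form the negative border. Mannila and Toivonen (1996) suggested reusing these numbers as a condensed representation of the data. Their basic query is the frequency of a disjunction of attributes, which they estimate by dropping the infrequent terms from the inclusion-exclusion formula. If the threshold is $\sigma$ and $K$ border sets lie within the attributes of the query, their Corollary 9 bounds the error by

$$\max\{2^{K-2},K\}\,\sigma. \tag{1}$$

Seppänen and Mannila (2005) sharpened the analysis and showed that the truncated sum attains their bound. However, truncation is only one way to use the information. Better bounds for individual queries can be derived by combinatorial deduction (Bykowski, Seppänen, & Hollmén 2004; Calders & Goethals 2007). The best bounds are given by a linear program, which is in general NP-hard to solve (Kaski, Mannila, & Mohapatra 2026).

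There is reason to hope that the exponential factor in (1) is an artifact. At most a fraction $K\sigma$ of the rows contain a border set, and without these rows the frequent sets would determine the distribution of the data exactly. A good estimator might therefore be accurate as soon as $1/\sigma$ is a large polynomial in $K$.

In this paper we show that no such estimator exists. The following lower bounds hold for all estimators, regardless of running time, even when every border set is a pair.

- For large $K$, the threshold $\sigma=2^{-K^{1/70}}$ can leave it undecided whether a disjunction has frequency close to 0 or close to 1 (Theorem 6).
- As $\sigma\to0$, the best worst-case error is $\sigma^{o(1)}$ whenever $K/\log(1/\sigma)\to\infty$ (Theorem 8). By (1) it is at most $\sigma^{1-o(1)}$ whenever this ratio tends to 0. Thus (1) identifies, up to a constant factor, the border size at which the error stops being polynomially small in the threshold.

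Both bounds come from a reduction from the approximate inclusion-exclusion problem of (Linial & Nisan 1990; Kahn, Linial, & Samorodnitsky 1996), in which all terms up to a given order are known. Mannila and Toivonen remarked that those results do not apply to frequent sets. We show that every hard instance of that problem can be embedded in a table whose border consists of pairs (Theorem 5). For sparse tables the embedding is optimal up to a constant factor in the exponent of the threshold (Theorem 10).

The closest earlier lower bounds that we know of are in terms of the number $n$ of attributes. Gao and Gao (2026), building on Linial and Nisan, show that $2^{\Theta(\sqrt n)}$ adaptively chosen frequencies are needed to estimate a disjunction. Their two distributions agree on small sets and give tiny frequencies to all larger ones. These distributions are symmetric, so their negative border is an entire level of the subset lattice. Our task is to make the border polylogarithmic in $1/\sigma$, while ensuring that every set containing no border set really is frequent.

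## Frequent sets and weightings

This section fixes notation, recalls the facts we need about approximate inclusion-exclusion, and introduces the small example on which the construction rests. Logarithms have base 2, $[d]=\{1,\dots,d\}$, and throughout $s=\log(1/\sigma)$.

Let $W$ be a finite set of attributes. We identify a row with the set of attributes in which it has a 1. A *weighting* over $W$ is a function $\mu$ from the subsets of $W$ to the rationals. We write

$$a(X,\mu)=\sum_{t\supseteq X}\mu(t),\qquad \|\mu\|=\sum_t|\mu(t)|.$$

The positive and negative parts of $\mu$ are $\mu^+$ and $\mu^-$, so that $\mu=\mu^+-\mu^-$. The weighting $\langle t\rangle$ is 1 on the row $t$ and 0 elsewhere. Two weightings $\mu,\mu'$ *agree on* $X$ if $a(X,\mu)=a(X,\mu')$.

Relations may have repeated rows. We therefore identify a *relation* with a nonnegative weighting of total weight 1. Any two relations can be written as tables with the same number of rows. The frequency of the disjunction of all attributes is $o(W,r)=1-r(\emptyset)$.

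A set $X$ is *frequent* in $r$ if $a(X,r)\ge\sigma$. The frequent sets form the collection $Fr(r,\sigma)$, and the minimal sets outside it form the negative border $Bd^-(r,\sigma)$. The *summary* of $r$ lists the sets of both collections with their exact frequencies.

An *estimator* is any function of $\sigma$ and the summary. The *optimal error* for a class of relations is the infimum, over all estimators, of the worst-case absolute error in $o(W,r)$. If two relations in the class have the same summary, the optimal error is at least half the difference between their values of $o$.

The approximate inclusion-exclusion problem is governed by the quantity

$$\lambda(d,k)=\min_{\deg p\le k}\ \max_{x\in\{0,\dots,d\}}|p(x)-\min(x,1)|,$$

where $p$ ranges over real polynomials. It is at most $1/2$, and it vanishes exactly when $k\ge d$. For fixed $0<\varepsilon<1/2$, the least $k$ with $\lambda(d,k)\le\varepsilon$ is $\Theta(\sqrt d)$ (Linial & Nisan 1990). The next proposition is known. Its second part uses the argument of (Nisan & Szegedy 1994).

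**Proposition 1** Let $1\le k<d$. There are relations $\mu_0,\mu_1$ over $[d]$ that agree on all sets of at most $k$ elements and satisfy

$$o([d],\mu_1)-o([d],\mu_0)=2\lambda(d,k).$$

Moreover, $2\lambda(d,k)\ge1-3k^2/d$.

**Proof** Write $\lambda=\lambda(d,k)$. Linear programming duality gives a rational-valued function $f$ on $\{0,\dots,d\}$, orthogonal to all polynomials of degree at most $k$, with $\sum_x|f(x)|=2$ and $\sum_{x\ge1}f(x)=2\lambda$. Define $\mu_1$ by spreading $f^+(x)$ evenly over the rows of size $x$, and define $\mu_0$ in the same way from $f^-$. For $|J|=j\le k$,

$$a(J,\mu_1-\mu_0)=\sum_x f(x)\binom xj\Big/\binom dj=0.$$

For the inequality, let $p$ be an optimal polynomial and let $D$ be the maximum of $|p'|$ on $[0,d]$. Then $D\ge p(1)-p(0)\ge1-2\lambda$, and $|p-1/2|\le1+D/2$ on $[0,d]$. Markov's inequality for polynomials gives $D\le(2k^2/d)(1+D/2)$. Hence $k^2/d\ge D/(2+D)\ge(1-2\lambda)/3$. □

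A prescribed collection can be made the collection of frequent sets by adding its maximal sets as rows.

**Lemma 2** Let $\mathcal F$ be a nonempty, downward closed collection with $N$ maximal sets, where $N\sigma\le1/4$. Let $p_0,p_1$ be relations, each giving total weight less than $\sigma$ to the rows outside $\mathcal F$. Then there are a relation $u$ and a rational $0<q\le2N\sigma$ such that both relations $r_b=(1-q)p_b+qu$ have $Fr(r_b,\sigma)=\mathcal F$.

**Proof** Let $u$ be uniform on the maximal sets, and choose a rational $q\in[N\sigma,2N\sigma]$. Every member of $\mathcal F$ has frequency at least $q/N\ge\sigma$. A set outside $\mathcal F$ occurs only in rows outside $\mathcal F$, and these have total weight less than $\sigma$. □

To apply the lemma, the rows outside $\mathcal F$ must weigh less than $1/N$. This is the main difficulty. A related constraint, bounding the number of maximal frequent sets by the border size times the number of rows, holds in every table with a nonempty border (Boros *et al.* 2003).

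**Example 3** An obvious attempt is to replace each of the $d$ attributes of Proposition 1 by a group of $L$ attributes, and each 1 by a random member of its group. The intended border consists of the pairs within groups, so it is small. For fixed $d$, the remaining disagreements between the two relations are of order $L^{-k-1}$, and one would cancel them with exceptional rows of about that weight. But there are $L^d$ maximal sets, and $k$ is only about $\sqrt d$. The exceptional rows are far too heavy for Lemma 2. □

In the next example the exceptional weight is of order $1/N^2$.

**Example 4** Take as attributes the cells of the grid $G=[L]\times[L]$. A set of cells is *collinear* if it lies within one of the $2L$ horizontal or vertical lines.

A set is collinear as soon as all its pairs are. Indeed, if two distinct cells lie on a line, no cell off that line is collinear with each of them.

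With $x$ ranging over the cells and $\ell$ over the lines, define

$$\alpha=\frac1{L^2}\sum_x\langle\{x\}\rangle,\qquad \omega=\Bigl(1-\frac1L\Bigr)^2\langle\emptyset\rangle,\qquad \beta=\frac1{L^2}\sum_\ell\langle\ell\rangle,\qquad \gamma=-\frac1{L^2}\langle G\rangle,$$

and put $z=\alpha-\omega-\beta-\gamma$. Then

$$a(Z,z)=0\quad\text{for every collinear set }Z. \tag{2}$$

For $Z=\emptyset$ the left side is $1-(1-1/L)^2-2/L+1/L^2$. For a single cell it is $(1-2+1)/L^2$, and for a larger collinear set it is $(-1+1)/L^2$.

Thus, as far as collinear sets can tell, a random cell is the same as an empty row, corrected by a few lines and by a single non-collinear row of weight $-1/L^2$. From now on $L=256$, so that

$$\|\beta\|=2^{-7},\qquad \|\gamma\|=2^{-16},\qquad \|\omega\|+\|\beta\|=1+2^{-16},\qquad \|z\|<3.\qquad\square$$

## Embedding approximate inclusion-exclusion

We now repair Example 3. The $d$ groups will no longer make independent random choices. Instead, each reads a few positions of a short common sequence of grid cells, which keeps the number of maximal sets down. Identity (2), applied at many positions at once, then makes the exceptional rows light enough.

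Reading overlapping parts of a short seed is an idea from pseudorandomness (Nisan & Wigderson 1994). Composing a dual polynomial with a gadget, and correcting the result by a term of small norm, are familiar steps in lower bounds for polynomial approximation (Razborov & Sherstov 2010; Sherstov 2011; Bun & Thaler 2017).

**Theorem 5** Let $2\le k<d$ and $0<\sigma\le2^{-7000}$, and put

$$n_0=d\,(6d/k)^{32}\,\sigma^{-4/k}.$$

Let $\mu_0,\mu_1$ be relations over $[d]$ that agree on all sets of at most $k$ elements. Then there are a set $W$ of at most $n_0$ attributes, divided into groups $W_1,\dots,W_d$, and relations $r_0,r_1$ over $W$ with the following properties.

(a) The two relations have the same frequent sets. At most $\sigma^{-0.97}$ of these are maximal, and every set in the negative border is a pair.

(b) They agree on every set of at most $k$ elements, and on every set that can be made frequent by deleting at most $s/(400\log n_0)$ elements. In particular, they have the same summary.

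(c) There are relations $\nu_b,\rho_b$ and a number $0<\zeta\le\sigma^{1/200}$ such that $r_b=(1-\zeta)\nu_b+\zeta\rho_b$ for $b=0,1$. A row of $\nu_b$ has at most one attribute in each group, and the set of groups that it meets has distribution $\mu_b$.

**Proof** Put

$$m=\lfloor s/9.3\rfloor,\qquad w=2\lceil m/k+\log(ed/k)\rceil.$$

Then $m\ge s/10\ge700$ and $2^{-9.3(m+1)}<\sigma\le2^{-9.3m}$.

*The positions read by each group.* We need nonempty sets $S_1,\dots,S_d\subseteq[m]$, each with at most $w$ elements, such that

$$|\{j: S_j\subseteq I\}|<k\quad\text{for every }I\subseteq[m]\text{ with }|I|\le0.7m. \tag{3}$$

Form each $S_j$ from $w$ independent uniform draws. For a fixed $I$ and $k$ fixed indices, all draws fall in $I$ with probability at most $0.7^{wk}<2^{-wk/2}$. There are at most $2^m(ed/k)^k\le2^{wk/2}$ choices of $I$ and the indices. So some outcome satisfies (3).

*The attributes.* The group $W_j$ consists of all pairs $(j,y)$, where $y=(y_i)_{i\in S_j}$ assigns a cell of $G$ to each position in $S_j$. Since $|G|=2^{16}$,

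$$|W|\le d\,2^{16w}\le d\,(2ed/k)^{32}\,2^{32m/k}\le n_0.$$

In particular, $16w\le\log n_0$.

For $X\subseteq W$, let $J(X)$ be the set of indices of the groups that $X$ meets. Let

$$X_i=\{y_i:(j,y)\in X,\ i\in S_j\}$$

be the set of cells that $X$ mentions at position $i$. For $J\subseteq[d]$ and a sequence $Z=(Z_1,\dots,Z_m)$ of subsets of $G$, define the row

$$T(J,Z)=\{(j,y): j\in J,\ y_i\in Z_i\text{ for all }i\in S_j\}.$$

Directly from the definitions,

$$X\subseteq T(J,Z)\iff J(X)\subseteq J\text{ and }X_i\subseteq Z_i\text{ for all }i. \tag{4}$$

*The intended frequent sets.* Let $\mathcal F$ consist of the sets $X$ for which every $X_i$ is collinear. This collection is downward closed and contains all singletons.

If $X\notin\mathcal F$, some $X_i$ contains two non-collinear cells. The two attributes mentioning these cells already form a set outside $\mathcal F$. Hence all minimal sets outside $\mathcal F$ are pairs.

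By (4), every member of $\mathcal F$ is contained in a set $T([d],Z)$ in which all $Z_i$ are lines. These sets belong to $\mathcal F$. The number $N$ of maximal sets therefore satisfies

$$N\le(2L)^m=2^{9m}\le\sigma^{-0.97},\qquad N\sigma\le2^{-0.3m}. \tag{5}$$

*Composition.* For a weighting $\mu$ over $[d]$ and weightings $\theta_1,\dots,\theta_m$ over $G$, put

$$\Psi(\mu;\theta_1,\dots,\theta_m)=\sum_{J,Z}\mu(J)\prod_{i=1}^m\theta_i(Z_i)\ \langle T(J,Z)\rangle.$$

This weighting over $W$ is linear in each argument, and its norm is at most $\|\mu\|\prod_i\|\theta_i\|$. It is supported on $\mathcal F$ if every $\theta_i$ is supported on collinear sets. By (4),

$$a\bigl(X,\Psi(\mu;\theta_1,\dots,\theta_m)\bigr)=a(J(X),\mu)\prod_{i=1}^m a(X_i,\theta_i). \tag{6}$$

Let $\nu_b=\Psi(\mu_b;\alpha,\dots,\alpha)$. A row of $\nu_b$ is obtained by drawing $J$ from $\mu_b$ and one random cell at each position. It contains exactly one attribute of $W_j$ for each $j\in J$, and no others. So $\nu_b$ is a relation supported on $\mathcal F$ with the property required in (c).

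Put $\psi=\mu_1-\mu_0$, so that $\|\psi\|\le2$. Substituting $\alpha=\omega+\beta+\gamma+z$ at every position gives

$$\nu_1-\nu_0=\sum_{v\in\{\omega,\beta,\gamma,z\}^m}\Psi(\psi;v).$$

Write $m_\omega,m_\beta,m_\gamma,m_z$ for the numbers of occurrences of the four letters in the word $v$. We assign each word to the first of the following classes whose condition it meets.

*Class 1: $m_\beta\ge m/20$.* Let $\xi_1$ be the sum of these terms. Collect the words according to the set $I$ of positions carrying $\beta$. By linearity, the words with a given $I$ add up to a single composition, with $\beta$ on $I$ and $\omega+\gamma+z=\alpha-\beta$ elsewhere.

Both $\beta$ and $\alpha-\beta$ are supported on collinear sets, so $\xi_1$ is supported on $\mathcal F$. Multiplying the $i$th term below by $8^{i-m/20}\ge1$, we get

$$\|\xi_1\|\le2\sum_{i\ge m/20}\binom mi2^{-7i}(1+2^{-7})^{m-i}\le2\cdot8^{-m/20}\Bigl(\frac{137}{128}\Bigr)^m\le2\cdot2^{-m/20}. \tag{7}$$

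The last step uses $(137/128)^{10}<2$.

*Class 2: $m_\omega\ge0.3m$.* Each of these terms is zero. To see this, let $I$ be the set of positions not carrying $\omega$, and let $J_0=\{j:S_j\subseteq I\}$. By (3), $|J_0|<k$.

Only sequences $Z$ with $Z_i=\emptyset$ outside $I$ contribute to the term, and for these $T(J,Z)=T(J\cap J_0,Z)$. The relations $\mu_0$ and $\mu_1$ agree on all subsets of $J_0$. By inclusion-exclusion, $J\cap J_0$ has the same distribution under both. Hence $\sum_J\psi(J)\langle T(J,Z)\rangle=0$.

*Class 3: $m_z\le m/500$.* Let $\xi_3$ be the sum of these terms. These words are not in the first two classes, so $m_\gamma>0.65m-m_z$. It follows that

$$\|\gamma\|^{m_\gamma}\|z\|^{m_z}\le2^{-10.4m}(3\cdot2^{16})^{m_z}=2^{-10.4m+25m_z}\Bigl(\frac3{512}\Bigr)^{m_z}\le2^{-10.35m}\Bigl(\frac3{512}\Bigr)^{m_z}.$$

Summing over the words with the multinomial theorem gives

$$\|\xi_3\|\le2\cdot2^{-10.35m}\Bigl(\|\omega\|+\|\beta\|+1+\frac3{512}\Bigr)^m\le2\cdot2^{-9.34m}<\sigma. \tag{8}$$

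Here the expression in parentheses is less than $2.01<2^{1.01}$. The last inequality holds because $0.04m>10.3$.

*Class 4: all remaining words.* Let $\delta$ be the sum of these terms. We claim that $a(X,\delta)=0$ in the following two cases.

If $|X|\le k$, then $|J(X)|\le k$, and the factor $a(J(X),\psi)$ in (6) vanishes.

Suppose instead that $X=F\cup Y$, where $F\in\mathcal F$ and $|Y|\le s/(400\log n_0)$. The attributes of $Y$ mention at most $w|Y|\le s/6400<m/500$ positions. At all other positions $X_i=F_i$ is collinear. Each word of this class has more than $m/500$ letters $z$, so it has one at a position where $X_i$ is collinear. By (2), the corresponding factor in (6) vanishes.

*The relations.* We have shown that $\nu_1-\nu_0=\xi+\delta$, where $\xi=\xi_1+\xi_3$. The weightings $\nu_1-\nu_0$ and $\delta$ have total weight zero, so $\xi^+$ and $\xi^-$ have the same total weight $\kappa=\|\xi\|/2$. Define relations

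$$p_1=\frac{\nu_1+\xi^-}{1+\kappa},\qquad p_0=\frac{\nu_0+\xi^+}{1+\kappa}.$$

Then $p_1-p_0=\delta/(1+\kappa)$. Outside $\mathcal F$ we have $\nu_0=\nu_1=0$ and $\xi=\xi_3$. By (8), each $p_b$ gives weight less than $\sigma$ to the rows outside $\mathcal F$.

By (5), Lemma 2 applies and gives relations $r_0,r_1$ satisfying (a). Their difference is a multiple of $\delta$, which proves (b). Finally, (c) holds with $1-\zeta=(1-q)/(1+\kappa)$. Indeed, (5), (7) and (8) give

$$\zeta\le q+\kappa\le4\cdot2^{-m/20}\le5\cdot2^{-s/186}\le2^{-s/200},$$

since $s\ge7000$. □

## Limits of the condensed representation

We now apply the embedding, first to show that a disjunction can be left almost completely undetermined, and then to bound the error for smaller borders.

**Theorem 6** For every $0<\eta<1/2$ and every sufficiently small $\sigma=2^{-s}$, there are relations $r_0,r_1$ over a set $W$ of at most $s^{35}$ attributes that have the same summary and satisfy

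$$o(W,r_0)\le\eta,\qquad o(W,r_1)\ge1-\eta.$$

Their negative border consists of at most $s^{70}$ pairs, and they have at most $\sigma^{-0.97}$ maximal frequent sets. They also agree on all sets of at most $s$ elements, and on all sets obtained by adding at most $\sqrt s$ attributes to a frequent set.

**Proof** Let $k=\lceil s\rceil$ and $d=\lceil6k^2/\eta\rceil$, and apply Theorem 5 to the relations of Proposition 1. Since $\sigma^{-4/k}\le16$, we have $n_0=O(s^{34})$ for fixed $\eta$. For large $s$, therefore, $n_0\le s^{35}$ and $s/(400\log n_0)\ge\sqrt s$. There are at most $s^{70}$ pairs of attributes.

By part (c) of Theorem 5,

$$o(W,r_1)-o(W,r_0)\ge(1-\zeta)\,2\lambda(d,k)-\zeta\ge2\lambda(d,k)-2\sigma^{1/200}. \tag{9}$$

Here $2\lambda(d,k)\ge1-\eta/2$, so the difference is at least $1-\eta$ for small $\sigma$. Both frequencies lie in $[0,1]$, and the claim follows. □

**Example 7** Add to both relations an attribute $A$ that is 1 in every row. The border is unchanged and the summaries remain equal. The rule $A\Rightarrow\bigvee W$ has confidence at most $\eta$ in one relation and at least $1-\eta$ in the other. Yet the frequencies of all border sets add up to less than $s^{70}2^{-s}$. □

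Let $E(K,\sigma)$ be the optimal error for relations whose negative border has at most $K$ members, all of them pairs. By (1), $E(K,\sigma)\le2^K\sigma$. The next theorem shows that the error is much larger than $\sigma$ as soon as $K$ is a large multiple of $s$.

**Theorem 8** There is an absolute constant $C_0$ such that, whenever $s=\log(1/\sigma)\ge C_0$ and $K\ge C_0s$,

$$E(K,\sigma)\ge\frac1{16}\,\sigma^{4(s/K)^{1/70}}.$$

**Proof** Put

$$x=(K/s)^{1/70},\qquad h=\lceil2s/x\rceil,\qquad s_1=\frac{s}{0.99h},\qquad \sigma_1=2^{-s_1}.$$

Then $\sigma=\sigma_1^{0.99h}$ and $\min(x,s)/3\le s_1\le x$. By choosing $C_0$ large, we can make $x$ and $s_1$ as large as needed.

Take relations $r_0,r_1$ from Theorem 6 with $\eta=1/4$ and threshold $\sigma_1$, and let $\mathcal F$ be their collection of frequent sets. Write

$$(r_0-r_1)/2=\phi-\chi,$$

where $\phi$ is supported on $\mathcal F$ and $\chi$ is supported outside it. Then $\|\phi\|+\|\chi\|\le1$ and $\phi(\emptyset)\ge1/4$. The weightings $\phi$ and $\chi$ agree on all members of $\mathcal F$ and of its negative border. Every row outside $\mathcal F$ contains a border set, so

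$$\|\chi\|\le s_1^{70}\sigma_1<\sigma_1^{0.99}.$$

Take $h$ disjoint copies of the attribute set. Let $\mathcal F'$ consist of the sets whose part in each copy belongs to $\mathcal F$. The minimal sets outside $\mathcal F'$ are the border pairs of the individual copies. Their number is at most

$$hs_1^{70}=s\,s_1^{69}/0.99\le sx^{70}=K.$$

The number $N'$ of maximal sets of $\mathcal F'$ satisfies $N'\sigma\le\sigma_1^{0.02h}\le1/4$.

Consider the difference of product weightings

$$\delta=\phi^{\otimes h}-\chi^{\otimes h}.$$

Frequencies in a product weighting factor over the copies. Hence $a(X,\delta)=0$ for every $X$ in $\mathcal F'$ or its negative border. Furthermore, $\|\delta\|\le1$ and $\delta(\emptyset)\ge4^{-h}$. The part of $\delta$ outside $\mathcal F'$ has norm $\|\chi\|^h<\sigma$.

Add $(1-\|\delta\|/2)\langle\emptyset\rangle$ to each of $\delta^+$ and $\delta^-$. This gives two relations with difference $\delta$. Lemma 2 turns them into relations with frequent sets $\mathcal F'$ and difference $(1-q)\delta$, where $q\le1/2$. They have the same summary, and their values of $o$ differ by at least $4^{-h}/2$. Therefore

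$$E(K,\sigma)\ge4^{-h-1}\ge4^{-2s/x-2}=\sigma^{4/x}/16.\qquad\square$$

The two theorems limit the form that any improvement of (1) can take.

**Corollary 9** Fix $c>0$ and $0\le\varepsilon<1/2$. Suppose that $E(K,\sigma)\le\varepsilon+C(K)\sigma^c$ for all $K$ and $\sigma$. Then $C(K)\ge2^{\Omega(K^{1/70})}$. If $\varepsilon=0$, then $C(K)\ge2^{\Omega(K)}$.

**Proof** Theorem 6, with $s=K^{1/70}$ and $\eta=(1/2-\varepsilon)/2$, gives $E(K,\sigma)\ge\varepsilon+\eta$ for large $K$. Hence $C(K)\ge\eta2^{cs}$.

For $\varepsilon=0$, use Theorem 8 with $s=K/\max\{C_0,(8/c)^{70}\}$. For large $K$ it gives $E(K,\sigma)\ge\sigma^{c/2}/16$, and hence $C(K)\ge2^{cs/2}/16$. □

The border frequencies add up to at most $K\sigma$. The same conclusions therefore hold if $\sigma$ is replaced by their sum, as in Theorem 5 of Mannila and Toivonen.

Finally, we show that the embedding is essentially optimal for sparse data. At threshold $n^{-\tau}$, the summary is worth as much as the inclusion-exclusion terms up to order $\Theta(\tau)$. A related tradeoff between the degree and weight of polynomials on sparse inputs appears in (Chandrasekaran *et al.* 2014). Here the known frequencies are exact, and the lower bound needs only pairs in the border.

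**Theorem 10** Let $d\ge2$, $n\ge(6d)^{66}$ and $\tau\ge1$, and suppose that $\sigma=n^{-\tau}\le2^{-7000}$. Consider the relations with at most $n$ attributes in which at most a fraction $\sigma^{1/200}$ of the rows have more than $d$ ones. Their optimal error $E$ satisfies

$$\lambda(d,\lceil8\tau\rceil)-\sigma^{1/200}\ \le\ E\ \le\ \lambda(d,\lfloor\tau/500\rfloor)+4\sigma^{1/1000}.$$

The lower bound remains true if every border set is required to be a pair.

**Proof** For the lower bound, let $k=\lceil8\tau\rceil$. We may assume $k<d$, since otherwise $\lambda(d,k)=0$. Apply Theorem 5 to the relations of Proposition 1. We have $n_0\le(6d)^{33}n^{1/2}\le n$, and by (c) both resulting relations belong to the class. The bound follows as in (9).

For the upper bound, let $k=\min\{d,\lfloor\tau/500\rfloor\}$. Write an optimal polynomial for $\lambda(d,k)$ as $p(x)=\sum_{i\le k}b_i\binom xi$, and use the estimate

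$$\sum_{X\in Fr(r,\sigma),\ |X|\le k}b_{|X|}\,a(X,r).$$

The coefficient $b_i$ is the $i$th finite difference of $p$ at 0, and $|p|\le3/2$ on $\{0,\dots,d\}$. So $|b_i|\le\frac32\,2^i$, and

$$M:=\sum_{X\subseteq W,\ |X|\le k}|b_{|X|}|\le\tfrac32(2n+2)^k\le\tfrac32\,n^{2k}\le\tfrac32\,\sigma^{-1/250}.$$

Including the infrequent sets of size at most $k$ would change the estimate by at most $M\sigma$. It would turn the estimate into the average of $p(|t|)$ over the rows $t$.

The difference between $p(|t|)$ and $\min(|t|,1)$ is at most $\lambda(d,k)$ when $|t|\le d$, and at most $M+1$ otherwise. The total error is therefore at most

$$\lambda(d,k)+(M+1)\sigma^{1/200}+M\sigma\le\lambda(d,k)+4\sigma^{1/1000}.\qquad\square$$

For fixed $0<\varepsilon<1/2$ and large $d$, the threshold at which error $\varepsilon$ becomes attainable on this class is thus $n^{-\Theta(\sqrt d)}$.

## Conclusions

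A small negative border, even one made of pairs with exponentially small frequencies, does not guarantee that the frequent sets determine a disjunction approximately. For bounds proportional to a fixed power of the threshold, the exponential factor of Mannila and Toivonen can be improved only in its base. Allowing a constant additive error below 1/2 still leaves a factor exponential in a power of the border size. Both statements hold for every method of estimation.

Two questions remain open here. First, our results and (1) place the threshold needed for a fixed accuracy at $2^{-K^{\Theta(1)}}$, but we have not determined the exponent, and we do not expect $1/70$ to be optimal. Second, our examples need extremely small thresholds and contain long frequent sets, so they do not conflict with the good accuracy observed in experiments. It would be useful to know the optimal error when the length of the frequent sets is also bounded.
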